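# HOW OFTEN IS THE UPPER SUBDIFFERENTIAL EMPTY?

Claude

*Autonomous unpublished manuscript*

**Introduction.** Three of the substitutes for the gradient compared by J.-B. Hiriart-Urruty in [6] form a chain when $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz:
$$\underline\partial f(x)\subset\bar\partial f(x)\subset\partial f(x).$$
The last one, F. H. Clarke's generalized gradient, is never empty. The first two, J.-P. Penot's lower and upper subdifferentials, may be empty, and this is pointed out in [6, Part I, A.4] as an obstacle to their use. Rademacher's theorem confines the obstacle to a null set. For the lower subdifferential, this null set can have full Hausdorff dimension. We ask how large it can be for the upper one.

On the real line, it is classical that the set is countable. In $\mathbb R^n$ one might therefore expect its largest dimension to be $n-1$, as for concave functions, or else $n$, as for the lower subdifferential. Neither is correct. We prove that for each $n\geq2$ there is a number $\theta_n$ satisfying
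$$n-\frac1n<\theta_n<n$$
with the following two properties. *For every locally Lipschitz $f:\mathbb R^n\to\mathbb R$, the set where $\bar\partial f$ is empty has $\sigma$-finite $\theta_n$-dimensional Hausdorff measure. For some Lipschitz $f$, the dimension of this set is exactly $\theta_n$.* The first property holds for an arbitrary real function, provided one counts only the points where the upper directional derivative is finite in all directions.

The number $\theta_n$ is the growth exponent of a finite extremal problem. For $n=2$, the problem is to fill as many cells as possible of an $N\times N$ table with integers between $1$ and $N$, so that the entries increase strictly along each row and down each column, but decrease strictly down each diagonal parallel to the main one. The maximum is $N^{\theta_2+o(1)}$. We do not determine the numerical value of $\theta_n$.

Part I contains the definitions and reviews earlier work. Part II shows that the analytic and the combinatorial problems have the same exponent. Part III proves that $\theta_n>n-1/n$; the strict inequality comes from a configuration of eight points. Part IV proves that $\theta_n<n$. Part V collects some consequences.

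## Part I: THE EXCEPTIONAL SET. ACYCLIC SETS.

**I.A.** Throughout, $\|\cdot\|$ is the maximum norm, $\mathcal H^s$ is Hausdorff outer measure, $\dim$ is Hausdorff dimension, and $[N]=\{0,\dots,N-1\}$. For $f:\mathbb R^n\to\mathbb R$, we set as in [10] and [6, (1.11), (1.13)]
$$\bar f(x;d)=\limsup_{\lambda\to0^+,\ v\to d}\ [f(x+\lambda v)-f(x)]\,\lambda^{-1},$$
$$\bar\partial f(x)=\{x^*\mid \langle x^*,d\rangle\leq\bar f(x;d)\ \text{ for all } d\}.$$
The lower subdifferential $\underline\partial f(x)$ is defined in the same way with a lower limit. The function $\bar f(x;\cdot)$ is positively homogeneous and upper semicontinuous.

**Definition 1.** *$Z(f)$ is the set of points $x$ such that $\bar f(x;d)$ is finite for all $d$ and $\bar\partial f(x)=\emptyset$.*

If $f$ is locally Lipschitz, the finiteness is automatic, and $\bar\partial f$ coincides with the radial upper subdifferential $\bar\partial^r f$ of [6].

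**I.B.** For $n=1$, a point of $Z(f)$ satisfies $\bar f(x;1)+\bar f(x;-1)<0$. By G. C. Young's theorem on Dini derivatives [12], there are only countably many such points. A. D. Ioffe extended this to separable Banach spaces ([7, Theorem 3.1(b)], see also [13, §2]):

(1.1) *the points $x$ such that $\bar f(x;d)+\bar f(x;-d)<0$ for some $d$ can be covered by countably many Lipschitz hypersurfaces.*

When $n\geq2$, however, the absence of a linear minorant need not be visible on a pair of opposite directions.

For the whole of $Z(f)$, the best information known to us is the following. If $f$ is locally Lipschitz, then $\bar f(x;\cdot)$ is convex, and so has a linear minorant, outside a $\sigma$-directionally porous set. See A. D. Ioffe [7], and the related work of D. Preiss and L. Zajíček [11] and of O. Maleva and D. Preiss [9]. For arbitrary $f$, the Denjoy–Young–Saks theorem of L. Zajíček [13] implies that $Z(f)$ is a null set.

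These results give no bound on the dimension, since there are compact directionally porous sets $C\subset\mathbb R^n$ of dimension $n$. For the lower subdifferential no bound exists: if $d_C$ is the distance function of such a set, then $\underline\partial(-d_C)$ is empty at every point of $C$.

**I.C.** Let $d_1,\dots,d_n$ be the standard basis of $\mathbb Z^n$ and let $d_0=-(d_1+\dots+d_n)$. Any $n$ of these $n+1$ vectors form a basis of $\mathbb Z^n$. An *$i$-line* is a set $a+\mathbb Zd_i$ with $a\in\mathbb Z^n$. We write $a\to b$ if $b=a+jd_i$ for some $i\in\{0,\dots,n\}$ and some integer $j\geq1$. The following remark will be used several times:

(1.2) *if $a\in\mathbb Z^n$, $s\geq0$ and $\|a-sd_i\|<1/2$, then $a=jd_i$ for an integer $j\geq0$.*

**Definition 2.** *A labelling of a finite set $A\subset\mathbb Z^n$ is a real function $r$ on $A$ such that $r(a)<r(b)$ whenever $a\to b$. The set $A$ is acyclic if it has a labelling. We denote by $\mathrm{ex}_n(N)$ the largest cardinality of a subset of $[N]^n$ having a labelling with values in $[N]$, and we set*
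$$\theta_n=\sup_{N\geq1}\frac{\log \mathrm{ex}_n(N)}{\log(8N)}.\tag{1.3}$$

A finite set is acyclic exactly when the relation $\to$ has no cycle in it. Subsets and translates of acyclic sets are acyclic. For a nonempty finite set $A$, let $L_i(A)$ be the number of $i$-lines meeting $A$, and let
$$\rho(A)=|A|\,\prod_{i=0}^nL_i(A)^{-1/n}.\tag{1.4}$$

The closest combinatorial work is that of W. T. Gowers and J. Long [4] on P.-S. Loh's problem about triples of integers. For 2-increasing sequences, they turn an $o(N^2)$ estimate into a power saving by induction on scales. For 2-comparable sets, they exceed the exponent $3/2$ by amplifying a small example. Our constraints are different from theirs, but Parts IV and III borrow these two general strategies. The use of the Loomis–Whitney inequality at each scale is familiar from L. Guth's paper [5].

## Part II: REDUCTION TO THE FINITE PROBLEM.

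**II.A.** We first show that, up to countably many linear changes, emptiness is always detected by the directions $d_0,\dots,d_n$.

**Proposition 1.** *Let $h:\mathbb R^n\to\mathbb R$ be positively homogeneous and upper semicontinuous, with no linear minorant. Then there are an invertible rational matrix $M$ and a rational vector $p$ such that $h(Md_i)<\langle p,d_i\rangle$ for $i=0,\dots,n$.*

*Proof.* Suppose that $\sum h(v_j)\geq0$ for every finite family with $\sum v_j=0$. Then $\hat h(v)=\inf\{\sum h(v_j)\mid\sum v_j=v\}$ lies between $-h(-v)$ and $h(v)$. It is a finite sublinear function, so it has a linear minorant, contrary to the assumption.

Therefore $(0,-1)$ belongs to the convex cone generated by the graph of $h$ in $\mathbb R^{n+1}$. By Carathéodory's theorem and homogeneity, there are at most $n+1$ vectors $v_j$ with $\sum v_j=0$ and $\sum h(v_j)<0$. Splitting one of them into equal parts, we may assume that there are exactly $n+1$.

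The upper semicontinuous function
$$(v_1,\dots,v_n)\mapsto h(-v_1-\dots-v_n)+h(v_1)+\dots+h(v_n)$$
is thus negative on a nonempty open set. Take a rational basis $(v_1,\dots,v_n)$ in this set and define $Md_j=v_j$ for $j\geq1$. It remains to choose rationals $p_j>h(v_j)$ so close to $h(v_j)$ that $h(Md_0)+\sum p_j<0$. ∎

**Proposition 2.** *For every $f:\mathbb R^n\to\mathbb R$, the set $Z(f)$ is covered by countably many sets $P$ with the following property: for some constant $C_P$ and every $N\geq1$, $P$ can be covered by at most $C_P\,\mathrm{ex}_n(N)$ sets of diameter at most $C_P/N$.*

*Proof.* For rational $M$ and $p$, with $M$ invertible, put $g(y)=f(My)-\langle p,y\rangle$. For an integer $k\geq1$, let $W_k$ be the set of points $y$ such that
$$g(z)-g(y)\leq k\|z-y\|\quad\text{if }\|z-y\|\leq1/k,\tag{2.1}$$
$$g(y+tv)\leq g(y)-t/k\quad\text{if }0<t\leq1/k\text{ and }\min_i\|v-d_i\|\leq1/k.\tag{2.2}$$

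Let $x\in Z(f)$. Choose $M,p$ by Proposition 1 applied to $\bar f(x;\cdot)$, and put $y=M^{-1}x$. Then $\bar g(y;d_i)<0$ for all $i$, so (2.2) holds for large $k$. So does (2.1), because $\bar g(y;\cdot)$ is finite and the unit sphere is compact. The asserted covering property is preserved by linear maps. It is therefore enough to prove it for $P=W_k\cap Q$, where $Q$ is a half-open cube of side $1/k$.

Divide $Q$ into cubes of side $\delta=1/(k^2N)$, indexed in the natural way by $[kN]^n$. Fix $c\in[k]^n$. Let $A$ be the set of those $a\in[N]^n$ for which the cube of index $c+ka$ meets $P$, and choose a point $y_a$ of $P$ in each of these cubes.

Suppose that $a,b\in A$ and $b=a+jd_i$ with $j\geq1$. Then $y_b-y_a=tv$, where $t=jk\delta\leq1/k$ and $\|v-d_i\|\leq\delta/t\leq1/k$. By (2.2), $g(y_b)\leq g(y_a)-\delta$. By (2.1), the oscillation of $g$ on $P$ is at most $1$. Hence
$$r(a)=\big\lfloor(\sup\nolimits_Pg-g(y_a))/\delta\big\rfloor$$
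is a labelling of $A$ with values in $\{0,\dots,k^2N\}$.

Cutting this range into intervals of at most $N$ integers gives $|A|\leq(k^2+1)\,\mathrm{ex}_n(N)$. Summing over $c$, we find that $P$ meets at most $k^n(k^2+1)\,\mathrm{ex}_n(N)$ of the cubes of side $\delta$. ∎

**II.B.** Conversely, each labelled set produces a function.

**Proposition 3.** *Let $A\subset[N]^n$ be nonempty, with a labelling $r:A\to[N]$. There are a Lipschitz function $f$ on $\mathbb R^n$ and a compact set $E\subset[0,1/8]^n$ such that $E\subset Z(f)$ and $\dim E=\log|A|/\log(8N)$.*

*Proof.* Let $E$ be the set of points $x=\sum_{k\geq1}(8N)^{-k}a_k$ with all $a_k\in A$. Since $\sum_{k\geq1}(N-1)(8N)^{-k}\leq1/8$, the digits $a_k$ are determined by $x$. Thus $E$ is a disjoint union of $|A|$ copies of itself of ratio $1/(8N)$, and it has the stated dimension [1, Theorem 9.3].

Put $\varphi(x)=-\sum_{k\geq1}(8N)^{-k}r(a_k)$. We claim that, for $x,y\in E$, $t\geq0$ and every $i$,
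$$\varphi(y)\leq\varphi(x)-\frac t{2N}+13N\,\|y-x-td_i\|.\tag{2.3}$$
This is clear if $x=y$. Otherwise, let $a\neq b$ be the digits of $x$ and $y$ at the first place $k$ where they differ, and let $\sigma=(8N)^{-k}$. Then
$$y-x=\sigma(b-a+\xi),\qquad\varphi(x)-\varphi(y)=\sigma(r(b)-r(a)+\zeta),$$
with $\|\xi\|,|\zeta|\leq1/8$. Write $w=\|y-x-td_i\|$.

If $w\leq\sigma/8$, then $\|b-a-(t/\sigma)d_i\|\leq1/4$. This gives $t\leq N\sigma$ and, by (1.2), $a\to b$. Hence $\varphi(x)-\varphi(y)\geq7\sigma/8\geq t/(2N)$.

If $w>\sigma/8$, then $\|y-x\|$ and $|\varphi(y)-\varphi(x)|$ are both at most $N\sigma\leq8Nw$. Hence $t\leq9Nw$ and $\varphi(y)-\varphi(x)+t/(2N)\leq13Nw$. This proves (2.3).

Now define, for $y\in\mathbb R^n$,
$$f(y)=\inf\Big\{\varphi(x)-\frac t{2N}+13N\|y-x-td_i\|\ \Big|\ x\in E,\ t\geq0,\ 0\leq i\leq n\Big\}.$$
By (2.3), $f=\varphi$ on $E$. Being an infimum of $13N$-Lipschitz functions, $f$ is therefore finite and $13N$-Lipschitz. For $x\in E$ and $t\geq0$ we have $f(x+td_i)\leq f(x)-t/(2N)$, so $\bar f(x;d_i)<0$ for all $i$. Since $\sum d_i=0$, this forces $\bar\partial f(x)=\emptyset$. ∎

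**Theorem 1.** *Let $n\geq1$.*

(a) *For every $f:\mathbb R^n\to\mathbb R$, the set $Z(f)$ is a countable union of sets of finite $\mathcal H^{\theta_n}$-measure.*

(b) *There is a Lipschitz function $f:\mathbb R^n\to\mathbb R$ with $\dim Z(f)=\theta_n$.*

(c) $\theta_n=\lim_{N\to\infty}\log\mathrm{ex}_n(N)/\log N$.

*Proof.* (a) By (1.3), $\mathrm{ex}_n(N)\leq(8N)^{\theta_n}$. So the sets $P$ of Proposition 2 have finite $\mathcal H^{\theta_n}$-measure.

(b) For each $N$, apply Proposition 3 to a set of cardinality $\mathrm{ex}_n(N)$. After subtracting a constant and dividing by $13N$, the resulting function $f_N$ is $1$-Lipschitz and vanishes at $0$. Let $\chi$ be a Lipschitz function equal to $1$ on $[-1/2,1/2]^n$ and to $0$ outside $[-1,1]^n$, and put
$$f(x)=\sum_{N\geq1}(\chi f_N)(x-3Nd_1).$$
The terms have disjoint supports and uniformly bounded Lipschitz constants, so $f$ is Lipschitz. The set $Z(f)$ contains a translate of each of the sets $E$. Thus $\dim Z(f)\geq\theta_n$, and (a) gives equality.

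(c) The upper limit is at most $\theta_n$ by (1.3). By Proposition 2, the lower limit is at least $\dim Z(f)$ for every $f$, and we conclude by (b). ∎

For $n=1$ we have $\mathrm{ex}_1(N)=1$ and $\theta_1=0$, so (a) is the countability statement of I.B. From now on, $n\geq2$.

## Part III: THE LOWER ESTIMATE.

**III.A.** The ratio $\rho(B)$ counts the lines meeting $B$ but ignores the diameter of $B$. To make use of it, we place copies of $B$ at the points of a randomly perturbed $(n+1)$-dimensional grid, projected into $\mathbb Z^n$.

**Proposition 4.** *There is $c_n>0$ such that, for every nonempty acyclic $B\subset\mathbb Z^n$ and all sufficiently large $N$ (depending on $B$),*
$$\mathrm{ex}_n(3N)\geq c_n\,\rho(B)\,N^{n-1/n}.$$

*Proof.* We may assume that $B\subset[R]^n$ for some $R$. Fix a labelling $r:B\to[|B|]$. Write $L_i=L_i(B)$ and set
$$K=2(n+1)N,\qquad\Pi=K^{(n+1)/n}\prod_{i=0}^nL_i^{1/n},\qquad\gamma_i=\frac{\Pi}{KL_i}.$$
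Then $\prod_j\gamma_j=\Pi$ and $\prod_{j\neq i}\gamma_j=KL_i$. Let $\alpha_i=\lceil\gamma_i\rceil$ and $m_i=\lfloor N/(2\alpha_i)\rfloor$. Each $\gamma_i$ is a constant multiple of $N^{1/n}$. So, for large $N$,
$$N\geq R,\qquad\alpha_i\geq2R,\qquad m_i\geq\frac N{4\gamma_i},\qquad|B|\sum_im_i\leq3N.\tag{3.1}$$

For $0\leq i\leq n$ and $l\in[m_i]$, choose $s_i(l)$ uniformly at random in the block $2l\alpha_i+[\alpha_i]$, all choices being independent. Then $s_i(l)\in[N]$ and $s_i(l+1)-s_i(l)>2R$. For $k=(k_0,\dots,k_n)\in\prod_i[m_i]$ and $b\in B$, put
$$x(k,b)=b+\sum_{j=0}^ns_j(k_j)\,d_j.$$
All these points lie in one translate of $[3N]^n$.

Write $b=(b_1,\dots,b_n)$ and $b_0=0$. Every linear relation between the $d_j$ is a multiple of $\sum d_j=0$. Hence $x(k,b)$ and $x(k',b')$ are on the same $i$-line if and only if, for some integer $h$,
$$s_j(k'_j)+b'_j=s_j(k_j)+b_j+h\quad\text{for all }j\neq i.\tag{3.2}$$
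If (3.2) holds and $k'_j=k_j$ for one index $j\neq i$, then $|h|<R$. The spacing of the values of the $s_j$ then forces $k'_j=k_j$ for all $j\neq i$. Call $(k,b)$ *$i$-spoiled* if the other case occurs, that is, if (3.2) holds for some $h$ and some $(k',b')$ with $k'_j\neq k_j$ for all $j\neq i$.

We estimate the probability of this event, conditionally on $s_0(k_0),\dots,s_n(k_n)$. It is enough to consider one $b'$ on each of the $L_i$ lines meeting $B$. For each such $b'$, at most $N$ values of $h$ are possible. Once $b'$ and $h$ are fixed, (3.2) requires, for each $j\neq i$, that a prescribed integer be one of the values $s_j(l)$, $l\neq k_j$. This has probability at most $1/\alpha_j$, independently for different $j$. So $(k,b)$ is $i$-spoiled with probability at most
$$NL_i\prod_{j\neq i}\alpha_j^{-1}\leq\frac1{2(n+1)}.$$
We can therefore fix the $s_i(l)$ so that at least half of the pairs $(k,b)$ are not spoiled for any $i$. Let $U$ be the set of these pairs, and put $\tilde r(k,b)=|B|\sum_jk_j+r(b)$.

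Take distinct pairs $(k,b),(k',b')\in U$ with $x(k',b')=x(k,b)+\mu d_i$ and $\mu\geq0$. Then $k'_j=k_j$ for all $j\neq i$. Consequently $b'-b=\nu d_i$ with $|\nu|<R$, and $\mu=s_i(k'_i)-s_i(k_i)+\nu$. So either $k'_i>k_i$, or $k'_i=k_i$ and $\nu>0$. In both cases $\mu>0$ and $\tilde r(k',b')>\tilde r(k,b)$.

It follows that $x$ is injective on $U$ and that $\tilde r$ defines a labelling of $x(U)$. By (3.1), its values lie in $[3N]$, and
$$\mathrm{ex}_n(3N)\geq\frac{|B|}2\prod_im_i\geq\frac{|B|}{2\Pi}\Big(\frac N4\Big)^{n+1}=c_n\,\rho(B)\,N^{n-1/n}.\qquad∎$$

**III.B.** Taking a single point for $B$, we already get $\theta_n\geq n-1/n$. There is a reason to expect equality: for subsets of $\mathbb Z^{n+1}$ and the $n+1$ coordinate directions, the ratio (1.4) is at most $1$, by the Loomis–Whitney inequality [8]. For acyclic sets, however, the corresponding inequality fails with every constant.

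**Proposition 5.** *The function $\rho$ is unbounded on the acyclic subsets of $\mathbb Z^n$.*

*Proof.* (i) Let $n=2$, with coordinates $(x,y)$. We give weights $g_0,g_1,g_2$ to some diagonal, horizontal and vertical lines:

- $g_0=10,\,2,\,1,\,2$ on the lines $x-y=0,\,1,\,2,\,5$;
- $g_1=2,\,10,\,4,\,10,\,10$ on the lines $y=-1,\,0,\,2,\,3,\,7$;
- $g_2=10,\,10,\,3,\,10$ on the lines $x=0,\,3,\,5,\,7$.

Let $B$ consist of the following eight points. The last row gives the product of the weights of the three lines through each point.

| label | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| point | (3,2) | (0,−1) | (7,2) | (7,7) | (3,3) | (0,0) | (5,0) | (5,3) |
| $g_0g_1g_2$ | 80 | 40 | 80 | 1000 | 1000 | 1000 | 60 | 30 |

The complete list of relations in $B$ is:

- in the direction $d_0$: $1\to2$, $3\to7$, $4\to5$, $4\to6$, $5\to6$;
- in the direction $d_1$: $1\to3$, $5\to8$, $6\to7$;
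- in the direction $d_2$: $1\to5$, $2\to6$, $3\to4$, $7\to8$.

So $B$ is acyclic. The last row of the table has sum $\Sigma=3290$. The sums of the squared weights are $G_0=109$, $G_1=320$ and $G_2=309$. Thus
$$\Sigma^2=10\,824\,100>10\,777\,920=G_0G_1G_2.\tag{3.3}$$

(ii) We amplify (3.3) by taking tensor powers. Let $B',B''$ be acyclic and let $M$ be an integer greater than $2\operatorname{diam}B''$. The points $Mb'+b''$ are then distinct. By (1.2), two of them lie on the same $i$-line exactly when both their components do. Again by (1.2), a relation $Mb'+b''\to Mc'+c''$ implies either $b'\to c'$, or $b'=c'$ and $b''\to c''$. So $MB'+B''$ is acyclic.

By iteration, we realize $B^k$ as an acyclic subset of $\mathbb Z^2$ whose $i$-lines correspond to $k$-tuples of $i$-lines of $B$. Give each such line the product of the $k$ weights. For each $i$, the squared weights have sum $G_i^k$, and the weights take at most $(k+1)^5$ values.

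Suppose that $\rho\leq C$ on all planar acyclic sets. Let $S$ be the set of points of $B^k$ whose three lines have prescribed weights $\omega_0,\omega_1,\omega_2$. Then $\omega_i^2L_i(S)\leq G_i^k$, whence
$$\omega_0\omega_1\omega_2\,|S|\leq C\,(G_0G_1G_2)^{k/2}.$$
Summing over the triples of weights gives $\Sigma^k\leq C(k+1)^{15}(G_0G_1G_2)^{k/2}$. For large $k$, this contradicts (3.3).

(iii) Let $n\geq3$. Take any nonempty acyclic $B\subset[R]^2$ and put $A=B\times[M]^{n-2}$. A step in one of the directions $d_0,d_1,d_2$ projects to a step in $B$. A step in another direction leaves the projection fixed and increases the sum of the last $n-2$ coordinates. So $A$ is acyclic. Moreover,
$$L_0(A)\leq L_0(B)(M+2R)^{n-2},$$
$$L_i(A)=L_i(B)M^{n-2}\quad(i=1,2),\qquad L_i(A)=|B|M^{n-3}\quad(i\geq3).$$
Hence $\rho(A)^n\geq\rho(B)^2\,(M/(M+2R))^{n-2}$. Taking $M$ large, we conclude by (ii). ∎

**Theorem 2.** *For every $n\geq2$, $\theta_n>n-1/n$.*

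*Proof.* Otherwise (1.3) gives $\mathrm{ex}_n(3N)\leq(24N)^{n-1/n}$ for all $N$. By Proposition 4, $\rho(B)\leq24^n/c_n$ for every nonempty acyclic $B$. This contradicts Proposition 5. ∎

## Part IV: THE UPPER ESTIMATE.

**IV.A.** We need two known results. The first is the multidimensional Szemerédi theorem of H. Furstenberg and Y. Katznelson [3]:

(4.1) *for each nonempty finite $F\subset\mathbb Z^n$, the largest subset of $[D]^n$ containing no set $z+jF$, with $z\in\mathbb Z^n$ and $j$ a positive integer, has $o(D^n)$ elements as $D\to\infty$.*

The second is the functional form of the Loomis–Whitney inequality [8, 2]. If $\pi_i:\mathbb Z^n\to\mathbb Z^{n-1}$ deletes the $i$-th coordinate and $\psi_1,\dots,\psi_n$ are nonnegative functions on $\mathbb Z^{n-1}$, then
$$\sum_{z\in\mathbb Z^n}\prod_{i=1}^n\psi_i(\pi_iz)^{1/(n-1)}\leq\prod_{i=1}^n\Big(\sum\psi_i\Big)^{1/(n-1)}.\tag{4.2}$$

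**Proposition 6.** *For $i=0,\dots,n$, let a probability distribution on the $i$-lines be given, and let $w_i(z)$ be the mass of the $i$-line through $z$. Then, for every finite $S\subset\mathbb Z^n$,*
$$\sum_{z\in S}\prod_{i=0}^nw_i(z)^{1/n}\leq|S|^{1/n^2}.$$

*Proof.* Put $\Phi_j=\prod_{i\neq j}w_i^{1/(n-1)}$. By (4.2) in the basis $(d_i)_{i\neq j}$, we have $\sum_z\Phi_j(z)\leq1$. Now $\prod_iw_i^{1/n}=\prod_j\Phi_j^{(n-1)/n^2}$ and $(n+1)(n-1)/n^2+1/n^2=1$. So Hölder's inequality gives the result. ∎

**IV.B.** Let $\tau(N)$ be the maximum of $\rho$ over the nonempty acyclic subsets of $[N]^n$. The function $\tau$ is nondecreasing, and $\tau(1)=1$.

The difficulty in comparing two scales is that the coarse cubes meeting an acyclic set need not form an acyclic set. We shall therefore cut each cube again, according to the labels. Either this second cut separates the lines efficiently, or the cube belongs to one of boundedly many classes, each of which avoids a fixed polygon.

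**Proposition 7.** *There is an integer $D\geq2$, depending only on $n$, such that $\tau(2DN)\leq D^{1/n}\,\tau(N)$ for all $N\geq1$.*

*Proof.* Let $T$ and $D$ be large integers, to be chosen in this order at the end.

(i) *The coarse grid.* Take an acyclic subset of $[2DN]^n$ attaining $\tau(2DN)$. For some $c\in\{0,1\}^n$, a proportion at least $2^{-n}$ of its points lies in the cubes
$$Q_z=N(c+2z)+[N]^n,\qquad z\in[D]^n.$$
Let $A$ be the set of these points and let $r$ be a labelling of $A$. We have $\tau(2DN)\leq2^n\rho(A)$.

If $a\in Q_z$ and $a+jd_i\in Q_{z'}$ with $j\geq0$, then $\|z'-z-(j/2N)d_i\|<1/2$. By (1.2), $z'=z+j'd_i$ with $j'\geq0$. So the indices of the cubes met by an $i$-line lie on a single $i$-line, which we call its *coarse line*, and they are met in their natural order.

Let $\mathcal L_i(z)$ be the set of $i$-lines meeting $A$ whose coarse line passes through $z$. Put $w_i(z)=|\mathcal L_i(z)|/L_i(A)$. These functions satisfy the assumption of Proposition 6.

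(ii) *Two distribution functions.* Let $Q_z$ meet $A$, so that every $\mathcal L_i(z)$ is nonempty. For $s\in\mathbb R$, let $u_i(z,s)$ be the proportion of lines $\ell\in\mathcal L_i(z)$ such that
$$r(a)<s\quad\text{for all }a\in A\cap\ell\text{ lying in a cube }Q_{z-jd_i}\text{ with }j\geq1.$$
Define $v_i(z,s)$ in the same way, with $j\geq0$ in place of $j\geq1$. Both functions are nondecreasing in $s$. If $z'=z+jd_i$ with $j\geq1$ and $Q_{z'}$ also meets $A$, then $\mathcal L_i(z')=\mathcal L_i(z)$ and
$$u_i(z',s)\leq v_i(z,s)\quad\text{for all }s.\tag{4.3}$$

(iii) *The second cut.* Divide $A\cap Q_z$ into groups according to the values of the $2n+2$ integers
$$\lfloor Tu_i(z,r(a))\rfloor,\qquad\lfloor Tv_i(z,r(a))\rfloor\qquad(0\leq i\leq n).$$
These integers lie between $0$ and $T$ and are nondecreasing functions of $r(a)$. So there are at most $(2n+3)T$ groups.

Let $G$ be a group, with least label $\alpha$ and greatest label $\beta$. Put
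$$p_i(G)=u_i(z,\beta)-v_i(z,\alpha)\in[0,1].$$
Every line counted in $v_i(z,\alpha)$ is counted in $u_i(z,\beta)$. An $i$-line meeting $G$ is counted in $u_i(z,\beta)$, because labels increase along it, but is not counted in $v_i(z,\alpha)$. Hence $L_i(G)\leq p_i(G)\,w_i(z)\,L_i(A)$. Since $G$ is an acyclic subset of a translate of $[N]^n$, we get
$$|G|\leq\tau(N)\prod_{i=0}^n\big(p_i(G)\,w_i(z)\,L_i(A)\big)^{1/n}.\tag{4.4}$$

Call $G$ *heavy* if $\min_ip_i(G)\geq T^{-n-1}$ and $\max_ip_i(G)\geq3/T$. If $G$ is not heavy, then $\prod_ip_i(G)\leq(3/T)^{n+1}$, and so $\prod_ip_i(G)^{1/n}\leq9\,T^{-1-1/n}$.

Let $H$ be the set of those $z$ for which $Q_z$ contains a heavy group. We sum (4.4) over all groups and apply Proposition 6, with $S=[D]^n$ for the groups which are not heavy and with $S=H$ for the others. This gives
$$\tau(2DN)\leq2^n(2n+3)\Big[9\,T^{-1/n}+T\Big(\frac{|H|}{D^n}\Big)^{1/n^2}\Big]D^{1/n}\,\tau(N).\tag{4.5}$$

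(iv) *The set $H$ is sparse.* For $z\in H$, choose a heavy group $G$ in $Q_z$, with extreme labels $\alpha_z\leq\beta_z$, and an index $m$ with $p_m(G)\geq3/T$. Each of $u_m(z,\cdot)$ and $v_m(z,\cdot)$ varies by less than $1/T$ between $\alpha_z$ and $\beta_z$. Therefore
$$u_m(z,\alpha_z)-v_m(z,\beta_z)\geq1/T.$$
We can thus choose integer multiples $q_0,\dots,q_n$ of $T^{-n-1}$ in $(0,1]$ such that
$$v_m(z,\beta_z)<q_m\leq u_m(z,\alpha_z),\qquad v_i(z,\alpha_z)<q_i\leq u_i(z,\beta_z)\quad(i\neq m).$$
Call $(m,q_0,\dots,q_n)$ the *colour* of $z$. There are at most $(n+1)T^{(n+1)^2}$ colours.

Let $z$ and $z'=z+jd_i$, with $j\geq1$, be points of $H$ of the same colour. If $i=m$, then (4.3) gives
$$u_m(z',\beta_z)\leq v_m(z,\beta_z)<q_m\leq u_m(z',\alpha_{z'}),\quad\text{whence}\quad\beta_z<\alpha_{z'}.\tag{4.6}$$
If $i\neq m$, it gives
$$u_i(z',\alpha_z)\leq v_i(z,\alpha_z)<q_i\leq u_i(z',\beta_{z'}),\quad\text{whence}\quad\alpha_z<\beta_{z'}.\tag{4.7}$$

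Let $i_1,\dots,i_n$ be the indices other than $m$. The polygon starting at $0$ with successive sides
$$d_m,\ nd_{i_1},\ d_m,\ nd_{i_2},\ \dots,\ d_m,\ nd_{i_n}$$
is closed, since its sides add up to $n\sum_id_i=0$. Let $F_m$ be its set of vertices. Suppose that a colour class with first entry $m$ contains a set $z+jF_m$ with $j\geq1$, and let $z_0,z_1,\dots,z_{2n}=z_0$ be the successive vertices of this copy. Using (4.6) and (4.7) alternately, we obtain
$$\beta_{z_0}<\alpha_{z_1}<\beta_{z_2}<\dots<\beta_{z_{2n}}=\beta_{z_0},$$
which is impossible.

By (4.1), applied to each colour class, $|H|\leq\eta(n,T,D)\,D^n$. Here $\eta$ does not depend on $N$ or $A$, and tends to $0$ as $D\to\infty$ for fixed $n$ and $T$.

(v) *Choice of the parameters.* Choose $T$ so that $2^n(2n+3)\cdot9\,T^{-1/n}\leq1/2$. Then choose $D\geq2$ so that $2^n(2n+3)\,T\eta^{1/n^2}\leq1/2$. The result follows from (4.5). ∎

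**Theorem 3.** *For every $n\geq2$ there are $\varepsilon_n>0$ and $C_n$ such that every acyclic subset of $[N]^n$ has at most $C_nN^{n-\varepsilon_n}$ elements. In particular, $\theta_n<n$.*

*Proof.* Proposition 7 gives $\tau((2D)^k)\leq D^{k/n}$ for all $k\geq0$. Since $\tau$ is nondecreasing,
$$\tau(N)\leq D^{1/n}N^{1/n-\varepsilon_n},\qquad\text{where }\varepsilon_n=\frac{\log2}{n\log(2D)}.$$
A subset $A$ of $[N]^n$ satisfies $L_0(A)\leq nN^{n-1}$ and $L_i(A)\leq N^{n-1}$ for $i\geq1$. If it is acyclic, then
$$|A|\leq n^{1/n}\,\tau(N)\,N^{n-1/n}\leq(nD)^{1/n}N^{n-\varepsilon_n}.$$
The last assertion follows from Theorem 1(c). ∎

## Part V: CONSEQUENCES AND COMMENTS.

Theorems 1, 2 and 3 together give the result announced in the Introduction.

**Theorem 4.** *Let $n\geq2$. As $f$ ranges over the locally Lipschitz functions on $\mathbb R^n$,*
$$\max_f\ \dim\{x\mid\bar\partial f(x)=\emptyset\}=\lim_{N\to\infty}\frac{\log\mathrm{ex}_n(N)}{\log N}=\theta_n,$$
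*and $n-1/n<\theta_n<n$.*

**Comments.**

$C_1$. Let $\mu$ be a Borel measure giving mass at most $Ct^s$ to every ball of radius $t$, where $s>\theta_n$. Then $\mu$ vanishes on the sets of dimension less than $s$. So every locally Lipschitz function has a nonempty upper subdifferential $\mu$-almost everywhere. Since $\theta_n<n$, this applies to singular measures, about which Rademacher's theorem says nothing.

$C_2$. Let $f$ be the function of Theorem 1(b). Removing from $Z(f)$ the points described in (1.1) leaves a set of dimension $\theta_n$, because $\theta_n>n-1$. At each remaining point $x$, the restriction of $f$ to every line through $x$ has a nonempty upper subdifferential at $x$, although $\bar\partial f(x)$ is empty.

$C_3$. The finiteness condition in Definition 1 cannot be dropped from Theorem 1(a), even for continuous functions. Let $C\subset\mathbb R$ be a compact null set of dimension $1$, and let $U_k\supset C$ be open sets of measure at most $2^{-k}$. The function
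$$f(x)=-\sum_{k\geq1}\operatorname{meas}\big(U_k\cap(-\infty,x_1)\big)$$
is continuous. It satisfies $\bar f(x;d_1)=-\infty$ on $C\times\mathbb R^{n-1}$, which has dimension $n$.

$C_4$. Both strict inequalities in Theorem 4 are obtained with very small margins. The lower one rests on the slight excess in (3.3), and the upper one on the constant furnished by (4.1). The value of $\theta_n$ remains open, already for $n=2$.
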